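# A short derivation of the influence function of projection-pursuit principal components for functional data

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G35, 62H25

*Keywords:* Elliptical distribution; Functional principal component; Influence function; Projection-pursuit; Scale functional

**Abstract.** Bali and Boente (2015) obtained the influence functions of the unsmoothed projection-pursuit principal directions and values, at elliptical distributions with simple leading eigenvalues and for scales that are smooth under point contamination. We give a short proof of their formulas, including the existence of the derivatives, from one exact identity satisfied by the contaminated directions. It needs neither the Implicit Function Theorem nor a recursion among the influence functions. In the same setting, the formulas always hold along a family of local maximizers. They hold for the global maximizers if and only if the uncontaminated scale of these maximizers stays away from zero. This condition is automatic for weakly continuous scales and for the standard deviation. It is tacit in the original proof, and an example shows that it cannot be omitted.

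## 1. Introduction

Projection-pursuit principal components are orthonormal directions that successively maximize a scale of the projected data. With the standard deviation one recovers classical principal components, while a robust scale gives protection against atypical observations.

In the multivariate setting, the method is due to Li and Chen [9]. Its influence function was found by Croux and Ruiz-Gazen [4] and its asymptotic distribution by Cui et al. [5]. Bali et al. [2] carried the method over to Hilbert spaces and proved its consistency and qualitative robustness. The influence function in that setting is Theorem 3.1 of Bali and Boente [1], which Kalogridis and Van Aelst [7] later applied to functional regression.

The proofs in [4] and [1] differentiate the Lagrange equations with respect to the contamination level $\epsilon$, and then solve a recursion linking the influence function of each direction to those of the preceding ones. To justify the differentiation, [1] first runs an induction in which the Implicit Function Theorem is applied at each step. The computation then calls for second order and mixed Hadamard derivatives.

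In this paper, we solve the Lagrange equations instead of differentiating them. Let $\mathbf\Gamma$ be the scatter operator, $x$ the contaminating point and $u_1,u_2,\dots$ the contaminated directions. The gradient of the scale at $u_k$ is a multiple of $\mathbf\Gamma u_k+t_kx$, for an explicit number $t_k$ of order $\epsilon$. The symmetry of $\mathbf\Gamma$ then determines all the multipliers and gives, with $\mu_k=\langle u_k,\mathbf\Gamma u_k\rangle$,

$$
(\mu_kI-\mathbf\Gamma)u_k=t_k\Big(x-\sum_{j\le k}\langle x,u_j\rangle u_j\Big)+\langle x,u_k\rangle\sum_{j<k}t_ju_j. \tag{1}
$$

Dividing (1) by $\epsilon$ yields both the existence and the value of the influence function. The two terms on the right become the two sums in the formula.

The reduction to a univariate distribution and the first order conditions are those of [4,1]. Conditions of the same triangular form appear in deflation-based independent component analysis, see [10]. Reading an eigenvector equation in the unperturbed eigenbasis is a standard device of perturbation theory [8], in particular for rank-one modifications [3]. We also use Fan's inequality [6], whose short proof is included. Our contribution is the derivation through (1), together with the exact condition under which the formulas describe the global maximizers. No result of [1] is used, and the penalized functional also studied there is not considered.

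Section 2 fixes the notation and the assumptions. Section 3 states the theorem and compares it with the original statement, and Section 4 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Elliptical families

Let $\mathcal H$ be a real separable Hilbert space and $\mathbf\Gamma$ a compact, self-adjoint, positive semidefinite operator on $\mathcal H$. Write $Q(\alpha)=\langle\alpha,\mathbf\Gamma\alpha\rangle$. Fix an orthonormal basis $\{\phi_j\}$ of $\mathcal H$ with $\mathbf\Gamma\phi_j=\lambda_j\phi_j$, so that it includes a basis of $\ker(\mathbf\Gamma)$. A random element $X$ has the elliptical distribution $\mathcal E(0,\mathbf\Gamma)$ if $\mathbb E\exp(i\langle\alpha,X\rangle)=\psi(Q(\alpha))$ for some function $\psi$ and all $\alpha\in\mathcal H$. We assume the following.

**A1.** $X\sim P=\mathcal E(0,\mathbf\Gamma)$, where $\lambda_1>\dots>\lambda_q>\lambda_{q+1}\ge\lambda_j$ for all $j>q$.

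Let $F_0$ be the distribution of $Z=\langle\phi_1,X\rangle/\sqrt{\lambda_1}$. Its characteristic function is $\psi(t^2)$. Hence $F_0$ is symmetric and $P[\alpha]$, the distribution of $\langle\alpha,X\rangle$, is that of $\sqrt{Q(\alpha)}\,Z$.

### 2.2. The robust functional

A scale functional $\sigma_{\mathrm R}$ assigns a nonnegative number to each univariate distribution, and is multiplied by $|a|$ under the transformation $y\mapsto ay+b$. In particular, it vanishes at every point mass $\delta_y$. The principal directions and values are defined successively by

$$
\phi_{\mathrm R,k}(P)\in\operatorname*{argmax}_{\|\alpha\|=1,\ \alpha\perp\phi_{\mathrm R,j}(P),\ j<k}\sigma_{\mathrm R}(P[\alpha]),\qquad \lambda_{\mathrm R,k}(P)=\sigma_{\mathrm R}^2\big(P[\phi_{\mathrm R,k}(P)]\big). \tag{2}
$$

Signs are always chosen so that the $k$-th direction has a nonnegative inner product with $\phi_k$. As in [1], we use the calibration $\sigma_{\mathrm R}(F_0)=1$. Then $\sigma^2_{\mathrm R}(P[\alpha])=Q(\alpha)$, so $\phi_{\mathrm R,k}(P)=\phi_k$ and $\lambda_{\mathrm R,k}(P)=\lambda_k$ for $k\le q$.

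For $x\in\mathcal H$, let $P_{x,\epsilon}=(1-\epsilon)P+\epsilon\delta_x$. The influence function of a functional $T$ is the limit in norm

$$
\mathrm{IF}(x;T,P)=\lim_{\epsilon\downarrow0}\frac{T(P_{x,\epsilon})-T(P)}{\epsilon}.
$$

Put $\sigma_\epsilon(\alpha)=\sigma_{\mathrm R}(P_{x,\epsilon}[\alpha])$ and $S(\epsilon,y)=\sigma_{\mathrm R}((1-\epsilon)F_0+\epsilon\delta_y)$. By scale equivariance,

$$
\sigma_\epsilon(\alpha)=\sqrt{Q(\alpha)}\;S\Big(\epsilon,\frac{\langle\alpha,x\rangle}{\sqrt{Q(\alpha)}}\Big)\qquad\text{whenever }Q(\alpha)>0. \tag{3}
$$

### 2.3. Differentiability

The only smoothness assumption concerns $S$, a function of two real variables.

**A2.** $S$ is twice continuously differentiable at every point $(0,y)$. That is, it is twice differentiable near that point in $[0,1]\times\mathbb R$, with second derivatives continuous at the point.

Subscripts on $S$ denote partial derivatives. We abbreviate $\mathrm{IF}(y)=\mathrm{IF}(y;\sigma_{\mathrm R},F_0)=S_\epsilon(0,y)$ and write $\mathrm{DIF}(y)$ for its derivative. Both functions are continuous. By compactness, $S$ is twice differentiable near any segment $\{0\}\times[-M,M]$. Since $S(0,\cdot)\equiv1$, the mean value theorem in $\epsilon$ and the equality of the mixed partial derivatives give

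$$
S(\epsilon,y)=1+\epsilon\,\mathrm{IF}(y)+o(\epsilon),\qquad S_y(\epsilon,y)=\epsilon\,\mathrm{DIF}(y)+o(\epsilon), \tag{4}
$$

uniformly for $|y|\le M$.

## 3. Influence function

**Theorem 3.1.** *Assume A1, A2 and $\sigma_{\mathrm R}(F_0)=1$. Fix $x\in\mathcal H$ and write $x_j=\langle x,\phi_j\rangle$.*

*(a) Let $\sigma_{\mathrm R}$ be weakly continuous at $\delta_0$, or let it be the standard deviation. Then, for small $\epsilon$, the first $q$ maxima in (2) are attained at $P_{x,\epsilon}$. For any choice of the maximizers and any $k\le q$, the influence functions exist and equal*

$$
\mathrm{IF}(x;\phi_{\mathrm R,k},P)=\sum_{j>k}\frac{\sqrt{\lambda_k}}{\lambda_k-\lambda_j}\,\mathrm{DIF}\Big(\frac{x_k}{\sqrt{\lambda_k}}\Big)x_j\phi_j+\sum_{j<k}\frac{\sqrt{\lambda_j}}{\lambda_k-\lambda_j}\,\mathrm{DIF}\Big(\frac{x_j}{\sqrt{\lambda_j}}\Big)x_k\phi_j, \tag{5}
$$

$$
\mathrm{IF}(x;\lambda_{\mathrm R,k},P)=2\lambda_k\,\mathrm{IF}\Big(\frac{x_k}{\sqrt{\lambda_k}}\Big). \tag{6}
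$$

*(b) Let $\sigma_{\mathrm R}$ be any scale for which the directions $\phi_{\mathrm R,k}(P_{x,\epsilon})$, $k\le q$, are defined for small $\epsilon$. The influence functions exist and are given by (5) and (6) for all $k\le q$ if and only if*

$$
\liminf_{\epsilon\downarrow0}Q\big(\phi_{\mathrm R,k}(P_{x,\epsilon})\big)>0\qquad\text{for all }k\le q. \tag{7}
$$

*(c) With no further condition on $\sigma_{\mathrm R}$, for small $\epsilon$ there are orthonormal $u_1,\dots,u_q$, depending on $\epsilon$, with the following properties. Each $u_k$ is a local maximizer of $\sigma_\epsilon$ among the unit vectors orthogonal to $u_1,\dots,u_{k-1}$. The quotients $(u_k-\phi_k)/\epsilon$ and $(\sigma_\epsilon^2(u_k)-\lambda_k)/\epsilon$ converge to the right hand sides of (5) and (6), respectively.*

**Remark 3.1.** Theorem 3.1 of [1] asserts (5) and (6) under A1, A2, the same calibration and two further assumptions, which we do not use. These are that $\sigma_\epsilon^2$ is Hadamard differentiable on $\mathcal H$ for each $x$ and each small $\epsilon$, and that $(\epsilon,\alpha)\mapsto\sigma^2_\epsilon(\alpha)$ is twice continuously Hadamard differentiable at $(0,\phi_k)$.

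That statement lists no continuity condition, although Section 2.2 of [1] appeals to weak continuity of the scale for the existence of the maximizers. Its proof identifies the maximizer with the implicit function through $\phi_k$. This presupposes that $\phi_{\mathrm R,k}(P_{x,\epsilon})$ stays near $\phi_k$, and hence (7). Since (7) is also necessary, part (b) establishes the conclusion of [1] in every case in which it is true.

**Remark 3.2.** Condition (7) does not follow from the assumptions listed in [1]. Let $m_r(G)$ be the $r$-th central moment of $G$ and define a scale by

$$
\sigma^2_{\mathrm R}(G)=\frac{m_4(G)}{3\,m_2(G)},
$$

with the value $0$ if $G$ is a point mass or has no fourth moment. Let $\dim\mathcal H\ge2$, $q=1$ and $X=Z\phi_1$ with $Z\sim N(0,1)$. We check in Appendix A.2 that all the assumptions of Theorem 3.1 of [1] hold, and that neither influence function exists at $x=3\phi_2$.

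**Remark 3.3.** The continuity required in (a) is mild. Consider an $M$-scale

$$
\sigma_{\mathrm R}(G)=\inf\big\{s>0:\ \mathbb E_G\,\chi\big((Y-\mathrm{median}(G))/s\big)\le b\big\},
$$

where $b>0$ and $\chi$ is bounded and continuous with $\chi(0)=0$. If $G_n\to\delta_0$ weakly, the expectation tends to $0$ for each $s>0$. Therefore $\sigma_{\mathrm R}(G_n)\to0$.

## 4. Conclusions

Under point contamination of an elliptical distribution, the scale enters the first order conditions only through the numbers $t_1,\dots,t_q$ in (1). For the standard deviation, $t_k=\epsilon\langle x,u_k\rangle$, and (1) says that $u_k$ is an eigenfunction of the rank-one modification $\alpha\mapsto\mathbf\Gamma\alpha+\epsilon\langle x,\alpha\rangle x$. For a general scale satisfying A2, the identity replaces this eigenfunction equation, and the influence function is obtained as directly as in the classical case. The only obstruction is that a direction of vanishing uncontaminated scale may become a global maximizer, which weak continuity at $\delta_0$ rules out.

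## Appendix

### A.1. Proof of Theorem 3.1

Fix $0<\eta<\lambda_q$. We call $u_1,\dots,u_q$ an *$\eta$-solution* if, for each $k$, $\langle u_k,\phi_k\rangle\ge0$ and $u_k$ maximizes $\sigma_\epsilon$ over

$$
\mathcal A_k=\{\alpha:\ \|\alpha\|=1,\ \ \alpha\perp u_1,\dots,u_{k-1},\ \ Q(\alpha)\ge\eta\}.
$$

Steps 1–3 show that any choice of $\eta$-solutions, one for each small $\epsilon$, has the derivatives (5) and (6). Step 4 deduces the theorem. Write $\mu_k=Q(u_k)$ and $y_k=\langle x,u_k\rangle/\sqrt{\mu_k}$.

**Step 1: $\mu_k\to\lambda_k$.** If $\|\alpha\|\le1$ and $Q(\alpha)\ge\eta$, the second argument of $S$ in (3) is bounded by $M=\|x\|/\sqrt\eta$. By (4), uniformly over such $\alpha$,

$$
\sigma^2_\epsilon(\alpha)=Q(\alpha)+O(\epsilon). \tag{A.1}
$$

The span of $\phi_1,\dots,\phi_k$ contains a unit vector $\beta_k$ orthogonal to $u_1,\dots,u_{k-1}$. It satisfies $Q(\beta_k)\ge\lambda_k$, so it belongs to $\mathcal A_k$. Comparing $u_k$ with $\beta_k$ through (A.1), we get $\mu_k\ge\lambda_k-O(\epsilon)$.

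On the other hand, every unit vector satisfies $Q(\alpha)\le\lambda_q+\sum_{j\le q}(\lambda_j-\lambda_q)\langle\alpha,\phi_j\rangle^2$. Summing over $\alpha=u_1,\dots,u_q$ and using Bessel's inequality gives Fan's inequality $\sum_{k\le q}\mu_k\le\sum_{k\le q}\lambda_k$. Hence $\mu_k\to\lambda_k$ for all $k\le q$. In particular, for small $\epsilon$ the constraint $Q\ge\eta$ is inactive at $u_k$.

**Step 2: the identity (1).** By (3), the gradient of $\sigma_\epsilon$ at $u_k$ is

$$
\frac{S-y_kS_y}{\sqrt{\mu_k}}\,\mathbf\Gamma u_k+S_y\,x,
$$

with $S$ and $S_y$ evaluated at $(\epsilon,y_k)$. By (4), for small $\epsilon$ this is a nonzero multiple of $\mathbf\Gamma u_k+t_kx$, where

$$
t_k=\frac{\sqrt{\mu_k}\,S_y}{S-y_kS_y}=\epsilon\sqrt{\lambda_k}\,\mathrm{DIF}(y_k)+o(\epsilon). \tag{A.2}
$$

If $v$ is a unit vector orthogonal to $u_1,\dots,u_k$, then $\theta\mapsto\sigma_\epsilon(u_k\cos\theta+v\sin\theta)$ has a local maximum at $0$. Therefore

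$$
\langle\mathbf\Gamma u_k,v\rangle=-t_k\langle x,v\rangle\qquad\text{for all }v\perp u_1,\dots,u_k. \tag{A.3}
$$

For $j<k$, apply (A.3) with the index $j$ and with $v=u_k$. Since $\mathbf\Gamma$ is self-adjoint,

$$
\langle\mathbf\Gamma u_k,u_j\rangle=\langle\mathbf\Gamma u_j,u_k\rangle=-t_j\langle x,u_k\rangle. \tag{A.4}
$$

Together with $\langle\mathbf\Gamma u_k,u_k\rangle=\mu_k$, equations (A.3) and (A.4) give all the components of $\mathbf\Gamma u_k$. Adding these components yields (1).

**Step 3: passage to the limit.** Denote by $r_k$ the right hand side of (1). Since $|y_j|\le M$ for all $j\le q$, (A.2) shows that $r_k=O(\epsilon)$. Write $u_k=a_k\phi_k+v_k$ with $v_k\perp\phi_k$ and $a_k\ge0$. Taking the inner product of (1) with each $\phi_j$, $j\ne k$, we obtain

$$
v_k=\sum_{j\ne k}\frac{\langle r_k,\phi_j\rangle}{\mu_k-\lambda_j}\,\phi_j. \tag{A.5}
$$

By A1, $\inf_{j\ne k}|\lambda_k-\lambda_j|>0$. So, for small $\epsilon$, the factors $(\mu_k-\lambda_j)^{-1}$ are bounded, and they converge to $(\lambda_k-\lambda_j)^{-1}$, both uniformly in $j\ne k$. It follows that $v_k=O(\epsilon)$. Since $0\le1-a_k\le1-a_k^2=\|v_k\|^2$,

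$$
u_k=\phi_k+v_k+O(\epsilon^2),\qquad \mu_k=a_k^2\lambda_k+Q(v_k)=\lambda_k+O(\epsilon^2). \tag{A.6}
$$

In particular, for every $k\le q$ we have $u_k\to\phi_k$, $y_k\to x_k/\sqrt{\lambda_k}$ and $t_k/\epsilon\to c_k$, where $c_k=\sqrt{\lambda_k}\,\mathrm{DIF}(x_k/\sqrt{\lambda_k})$. Hence, in norm,

$$
\frac{r_k}{\epsilon}\to c_k\sum_{j>k}x_j\phi_j+x_k\sum_{j<k}c_j\phi_j.
$$

By (A.5) and (A.6), again in norm,

$$
\frac{u_k-\phi_k}{\epsilon}\to\sum_{j>k}\frac{c_kx_j}{\lambda_k-\lambda_j}\,\phi_j+\sum_{j<k}\frac{c_jx_k}{\lambda_k-\lambda_j}\,\phi_j,
$$

which is (5). Moreover, (3), (4) and (A.6) give

$$
\sigma^2_\epsilon(u_k)=\mu_k\,S(\epsilon,y_k)^2=\lambda_k+2\epsilon\lambda_k\,\mathrm{IF}\big(x_k/\sqrt{\lambda_k}\big)+o(\epsilon),
$$

which is (6).

**Step 4: the three assertions.**

*Proof of (b).* Under (7), the directions $\phi_{\mathrm R,k}(P_{x,\epsilon})$ form an $\eta$-solution for some fixed $\eta$ and all small $\epsilon$, so Steps 1–3 apply. Conversely, if the influence functions exist, then $\phi_{\mathrm R,k}(P_{x,\epsilon})\to\phi_k$, and the limit in (7) is $\lambda_k>0$.

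*Proof of (c).* By Step 1, $\eta$-solutions consist of local maximizers for small $\epsilon$, so it is enough to show that they exist. Given $u_1,\dots,u_{k-1}$, replace $\|\alpha\|=1$ by $\|\alpha\|\le1$ in the definition of $\mathcal A_k$. Since $\mathbf\Gamma$ is compact, $Q$ is weakly continuous on the unit ball. The enlarged set is therefore weakly compact, and it contains $\beta_k$. By (3) and (A.1), $\sigma_\epsilon$ is weakly continuous and positive on this set, for all $\epsilon$ below a threshold that does not depend on the $u_j$. So it attains its maximum. The maximizer has norm one because $\sigma_\epsilon(\alpha/\|\alpha\|)=\sigma_\epsilon(\alpha)/\|\alpha\|$.

*Proof of (a).* If $\epsilon_n\to0$, $\|\alpha_n\|=1$ and $Q(\alpha_n)\to0$, then $P_{x,\epsilon_n}[\alpha_n]\to\delta_0$ weakly. Under weak continuity at $\delta_0$, this gives $\sigma_{\epsilon_n}(\alpha_n)\to0$. The same limit holds for the standard deviation, for which $\sigma^2_\epsilon(\alpha)=(1-\epsilon)\{Q(\alpha)+\epsilon\langle\alpha,x\rangle^2\}$. Thus we may choose $\eta\in(0,\lambda_q)$ so that

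$$
\sigma_\epsilon^2(\alpha)<\lambda_q/2\qquad\text{whenever }\epsilon<\eta,\ \|\alpha\|=1\text{ and }Q(\alpha)<\eta.
$$

By (A.1), $\sigma^2_\epsilon(\beta_k)>\lambda_q/2$ for small $\epsilon$. Hence, at each stage, removing the constraint $Q\ge\eta$ from $\mathcal A_k$ does not change the set of maximizers. The solutions of (2) at $P_{x,\epsilon}$, for $k\le q$, are then exactly the $\eta$-solutions. These exist by the proof of (c), and satisfy (5) and (6) by Steps 1–3. $\square$

### A.2. Proof of the claims in Remark 3.2

Here $F_0=N(0,1)$, $\sigma_{\mathrm R}(F_0)=1$, $\lambda_1=1$ and $\lambda_j=0$ for $j\ge2$. Put $s=\langle\alpha,\phi_1\rangle$ and $z=\langle\alpha,x\rangle$. The distribution $P_{x,\epsilon}[\alpha]$ has mean $\epsilon z$ and central moments

$$
m_2=(1-\epsilon)(s^2+\epsilon z^2),\qquad m_4=(1-\epsilon)(3s^4+6\epsilon^2s^2z^2+\epsilon^4z^4)+\epsilon(1-\epsilon)^4z^4.
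$$

Hence, for $0\le\epsilon<1$,

$$
\sigma^2_\epsilon(\alpha)=\frac{3s^4+6\epsilon^2s^2z^2+\epsilon(1-3\epsilon+3\epsilon^2)z^4}{3(s^2+\epsilon z^2)},
$$

with the value $0$ where the denominator vanishes.

For $\epsilon=0$ this equals $s^2$. For $0<\epsilon<1$ it is a function of $(s,z)$ that is smooth off the origin and homogeneous of degree two, so it is differentiable everywhere. Thus $\sigma_\epsilon^2$ is Fréchet differentiable on $\mathcal H$, for every $x$. It is also jointly smooth in $(\epsilon,\alpha)$ near $(0,\phi_1)$. Taking $s=1$ and $z=y$ gives $S(\epsilon,y)^2$, so A2 holds. This verifies all the assumptions listed in Remark 3.1.

Now let $x=3\phi_2$. The function $\sigma_\epsilon^2$ is continuous, homogeneous and depends on only two coordinates of $\alpha$, so its maximum on the unit sphere is attained. However,

$$
\lambda_{\mathrm R,1}(P_{x,\epsilon})\ge\sigma_\epsilon^2(\phi_2)=3(1-3\epsilon+3\epsilon^2)\to3>1=\lambda_1.
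$$

So $\lambda_{\mathrm R,1}(P_{x,\epsilon})$ does not converge to $\lambda_1$. By joint continuity at $(0,\phi_1)$, the direction $\phi_{\mathrm R,1}(P_{x,\epsilon})$ does not converge to $\phi_1$ either. Neither influence function exists. $\square$
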